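# The Minimax Regret of Fair Multi-User Scheduling with Unknown User Clusters

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base station serves $m$ of its $n$ users in each time-slot, at one of $M$ rate vectors, and must give all users equal long-run airtime. The users form at most $L$ unknown clusters, and the statistics of a transmission depend only on the clusters involved. Groups are selected from past feedback, while rates may also depend on the current channel-state. Regret is the lost throughput plus the deviation from equal airtime. For fixed $m\ge2$ and $L\ge3$, and for $T\ge n\ge 8m$, we show that the minimax regret against the best fair schedule of groups and rate vectors is**

$$\sqrt{nT}+\min\Big\{T,\ M^{\frac1{m+1}}T^{\frac m{m+1}},\ \sqrt{n^{m-1}MT}\Big\}$$

**up to polylogarithmic factors. The clusters need not be separated and may have any sizes. The algorithms know $T$ and $L$, and run in polynomial time for fixed $m$. Thus the costs of learning users and of learning rates add, although there are about $n^mM$ actions. If the benchmark may use a finite class $\Pi$ of maps from channel-states to rates, the regret is $\tilde O\big(\sqrt{nT}+(M\log(2|\Pi|))^{1/(m+1)}T^{m/(m+1)}\big)$.**

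***Index Terms*—User clustering, User selection, Multi-user MIMO, Airtime fairness, Minimax regret**

## I. Introduction

A multi-user scheduler must learn which users can be served together, and at which rates. With $n$ users served $m$ at a time there are about $n^m$ groups, far too many to try one by one.

Tariq et al. [1] proposed to exploit clusters of interchangeable users. For pairs, and under separation assumptions, they proved an $O(T^{2/3}\log T)$ regret bound for rate allocation. Their regret compares the chosen rate with the best rate *for the pair that was scheduled*. The choice of the pair is left to a heuristic, and the initialization visits every pair. This leaves open how much cluster structure actually saves when clusters, groups and rates must all be learned.

We answer this question for every fixed group size under equal-airtime fairness [3], for schedulers that select the group before seeing its current channel-state. Fairness is what makes the clusters useful. Without it, two clusters can hide a single best group among $n^m$. With it, a cluster matters only in proportion to its size.

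Fairness also creates the main difficulty. A new user can be tested only with $m-1$ partners whose behavior is already understood, and each partner is entitled to only $mT/n$ slots. A few reference users therefore cannot test everyone. Newly tested users must become references themselves, and without separation their errors could multiply from one generation to the next.

Our contributions are the following. Throughout, $m$ is fixed and $\tilde O$ hides factors polynomial in $L$ and $\log(nT)$.

**Joint clustering, selection and rate scheduling algorithm:** Theorem 1 gives regret $\tilde O(\sqrt{nT}+d^{1/(m+1)}T^{m/(m+1)})$, where $d\le M\log_2(2|\Pi|)$ measures the class of rate maps. The algorithm grows sets of reference users while preserving only their *average reward*, so errors add across generations. Most of its tests are embedded in slots that are exactly fair in expectation.

**User selection for long horizons:** Theorem 2 gives regret $\tilde O(\sqrt{n^{m-1}|\Pi|T})$, which is smaller when $T$ is very large.

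**Matching lower bounds:** Theorem 3 uses three clusters to show that these bounds together are optimal, up to the hidden factors, when $\Pi$ consists of the $M$ constant maps. For bounded $M$, the regret for pairs is always about $\sqrt{nT}$. For $m\ge3$ it passes through three different regimes.

### A. Related Work

Learning rate maps from transmission feedback was studied in [2] and combined with user clustering in [1]. Our benchmark also optimizes the groups, so our bounds and theirs measure different quantities. General constrained bandit algorithms [4] apply to our problem with one arm per group and rate. Their guarantees are no better than order $\sqrt{n^mMT}$, which is vacuous until $T$ reaches $n^mM$. Theorem 1 becomes nontrivial at $T=\tilde O(n+d)$.

Bandits with one clustered user per round are well understood [5]–[7]. Lu and Zhang [7] recently obtained the optimal regret $\tilde O(\sqrt{L(n+M)T})$ there, with only logarithms hidden. In that setting a user can be tested alone, so the shortage of partners does not arise.

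The closest work on learning to match concerns pairs. It assumes rank-one or low-rank rewards [8], [9], known types on one side [10], or two types with noiseless feedback [11], [12]. Giraud et al. [13] study pair queries in a stochastic block model. We know of no earlier minimax result for groups of three or more with noisy, arbitrary cluster-dependent rewards.

Several of our tools are borrowed. From [6], [7] we take the short list of good actions, learned more coarsely for rarer clusters. From [6] we also take the splitting of users at gaps between estimates. Expanding a small, well-understood core appears in [13], [14], and our second lower bound is related to the planted-clique query bound of [14]. The coordinate-wise update of a product set is the local search of [15]. Section IV combines an argument of Dyer, Frieze and McDiarmid [16] with arm-dependent offsets in confidence bounds, as in [17]. The main new ingredient is Lemma 3.

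**Notation:** We write $[n]=\{1,\dots,n\}$ and $\ell=\lceil\log_2(nT)\rceil$. Constants $c,c_1,c_2,\dots$, and those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $m$. The symbol $\tilde O$ hides a factor of at most $c(L\ell)^c$. "With high probability" (w.h.p.) means with probability at least $1-(nT)^{-2m-6}$. Constants in sample sizes are taken large enough for this. A number is *dyadic* if it lies in $\{1,\frac12,\frac14,\dots\}$.

## II. System Model and Definitions

We assume $m\ge2$ and $T\ge n\ge8m$. The scheduler knows $T$ and a bound $L\le n$ on the number of clusters.

### A. Channel states, scheduling, rate allocations

A *tuple* is an element $A=(i_1,\dots,i_m)$ of $[n]^m$. A *group* is a tuple of distinct users. In slot $t$ the scheduler

1. selects a group $A(t)$;
2. observes the channel-state of that group;
3. chooses one of $M$ rate vectors;
4. observes a reward $X(t)\in[0,1]$, such as the normalized sum rate times the indicator of success.

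A *rate map* assigns a rate vector to each channel-state. We fix a finite class $\Pi$ of rate maps that contains the $M$ constant maps, and put
$$d=\min\{|\Pi|,\ M\log_2(2|\Pi|)\}.$$
For example, classification trees with $K$ leaves over a finite expert set $\hat\Pi$, in the style of [1], give $d=O(MK\log(2M|\hat\Pi|))$.

### B. User clusters

The users are partitioned into at most $L$ unknown clusters. The *pattern* of a tuple is the ordered list of the clusters of its entries.

**Assumption 1.** *Given the past and the selected group, the law of the channel-state depends only on the group's pattern. Given also the channel-state and the rate vector, the law of the reward depends only on these two and the pattern.*

Let $\mu(A,\phi)$ be the mean reward of group $A$ under the map $\phi$. We extend $\mu$ to all tuples as a function of the pattern, with value $0$ on patterns that no group has.

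For a user $i$, let $\alpha(i)$ be the fraction of all users that lie in its cluster. For a tuple, let $\alpha(A)=\min_j\alpha(i_j)$.

### C. Fair schedules and regret

**Definition 1.** *A fair schedule is a distribution on pairs (group, map in $\Pi$) that includes every user with probability $m/n$. The largest mean reward of a fair schedule is denoted by $\mathrm{OPT}$.*

Let $N_i$ be the number of slots that serve user $i$. The regret is
$$R(T)=\Big(T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^TX(t)\Big)+\mathbb E\sum_{i=1}^n\Big|N_i-\frac{mT}n\Big|.\tag{1}$$
Our upper bounds hold for each of the two terms separately. Every scheduler has $R(T)\le(2m+1)T$.

The following inequality says that fair scheduling tolerates errors inversely proportional to cluster size.

**Lemma 1.** *If a random tuple $A$ contains each user $m/n$ times in expectation, then $\mathbb E[1/\alpha(A)]\le mL$.*

*Proof.* We have $1/\alpha(A)\le\sum_j1/\alpha(i_j)$. The right side has mean $\frac mn\sum_i1/\alpha(i)$, and each cluster contributes $n$ to this sum. □

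## III. Joint User Clustering, Selection and Rate Scheduling Algorithm

### A. Algorithm overview

Set
$$\varepsilon=\max\big\{\sqrt{n/T},\ (d/T)^{1/(m+1)}\big\}.$$
We aim for regret $\tilde O(\varepsilon T)$, so we may assume $\varepsilon\le1$. By definition,
$$n/\varepsilon\le\varepsilon T,\qquad d\,\varepsilon^{-m}\le\varepsilon T.\tag{2}$$

The algorithm first reduces $\Pi$ to a short library. It then maintains a partition of the users into *cells*, each a union of clusters, and schedules cells optimistically. Within the scheduled cells it runs a test that either splits a cell or certifies that the reward is nearly constant. A small number of *forced* slots ignore throughput and fairness, and each costs $O(1)$ regret.

In Sections III-C and III-D we assume
$$m\ge3\quad\text{and}\quad\varepsilon n\ge\kappa:=c_3L^3\ell^3,\tag{3}$$
where $c_3$ is a large constant. Section III-E handles the other cases.

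### B. Rate map library

For a given group, $O(d\ell/\rho^2)$ forced slots suffice to estimate $\mu(A,\phi)$ within $\rho\le1$ for all $\phi\in\Pi$. If $d=|\Pi|$, try every map. Otherwise choose rates uniformly at random, and average $MX(t)\mathbb 1\{\phi\text{ agrees with the chosen rate}\}$. This variable is unbiased, with range and variance at most $M$, so Bernstein's inequality and a union bound give the claim.

Start with an empty library $\Lambda$. For each dyadic $u\ge\varepsilon$, put $\rho=\varepsilon/u$ and draw $\lceil c\ell u^{-m}\rceil$ uniformly random groups. For each group in turn, estimate all maps within $\rho$. Add the empirically best map to $\Lambda$ if its estimate exceeds that of every map in $\Lambda$ by more than $4\rho$.

Let $\mathrm{OPT}_\Lambda$ be the best value of a fair schedule that uses only maps in $\Lambda$.

**Lemma 2.** *This stage takes $\tilde O(d\varepsilon^{-m})$ slots. W.h.p., $|\Lambda|\le\ell L^m$ and $\mathrm{OPT}_\Lambda\ge\mathrm{OPT}-12mL\varepsilon$.*

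*Proof.* There are at most $\ell$ scales, and scale $u$ takes $\tilde O(du^{2-m}\varepsilon^{-2})\le\tilde O(d\varepsilon^{-m})$ slots.

Suppose all estimates are accurate. An added map is $2\rho$-optimal for the pattern that caused its addition, so that pattern causes no further addition at the same scale. This bounds $|\Lambda|$. After any group is processed, $\Lambda$ contains a $6\rho$-optimal map for its pattern.

A uniformly random group has the pattern of a given group $A$ with probability at least $(\alpha(A)/3)^m$. If $\alpha(A)\ge2\varepsilon$, this pattern is therefore drawn w.h.p. at the scale $u\in(\alpha(A)/2,\alpha(A)]$. Restricting to $\Lambda$ then loses at most $12\varepsilon/\alpha(A)$ on $A$. The same bound is trivial when $\alpha(A)<2\varepsilon$. Apply Lemma 1 to an optimal schedule. □

### C. User clustering

Fix a map $\phi$ and cells $C_1,\dots,C_m$, not necessarily distinct. Write $f(A)=\mu(A,\phi)$. For nonempty sets $B_j$, let $f(B_1,\dots,B_m)$ be the average of $f$ over their product. Put $\bar f=f(C_1,\dots,C_m)$.

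**Definition 2.** *A slot is balanced if its tuple is drawn from a mixture of at most two product distributions, and its $j$-th entry is uniform on $C_j$ for every $j$.*

A drawn tuple may repeat a user. In such a *collision*, the scheduler serves a fixed group instead and records the observation $0$.

**Lemma 3.** *Assume (3), and let $u,\Delta\in(0,1]$ satisfy $u\Delta\ge\varepsilon$. The procedure $\mathrm{Probe}(u,\Delta)$ below uses $\tilde O(\varepsilon^{-m})$ forced slots and $\tilde O(n/(u\Delta^2))$ balanced slots. W.h.p., one of the following occurs.*

1. *It splits some $C_j$ into two nonempty unions of clusters.*
2. *It returns nothing, and $|f(A)-\bar f|\le\Delta$ for every $A\in\prod_jC_j$ with $\alpha(A)\ge u$.*

If some $|C_j|<un$, no such tuple exists and the procedure returns nothing. Assume from now on that $|C_j|\ge un$ for all $j$.

*1) Parameters:* Choose $c_1$, then $c_2$, then $c_3$ sufficiently large, and set
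$$\xi=\frac{\Delta}{12mL\ell},\quad v=\frac u{8mL},\quad\eta=\frac1{4\ell},\quad k=\lceil c_1\ell\rceil,\quad b=c_1\ell^2,\quad s=\frac{c_2L\ell^2}{\xi}.$$
Since $un\ge\kappa/\Delta$, we have $vn\ge s$ and $un\ge4mk$. Let $G$ be the largest integer with $2^{-G}vn\ge s$, so that $0\le G\le\ell$. For $0\le g\le G$ define
$$p_g=2^{g-G},\qquad s_g=\big\lceil\tfrac12(1-2\eta)^gp_gvn\big\rceil.$$
The sequence $s_g$ is nondecreasing. Since $(1-2\eta)^g\ge\frac12$,
$$s_g\ge p_gvn/4\ge s/4.\tag{4}$$

*2) Sweeps:* Given sets $B_j\subseteq C_j$, a *sweep of position $j$* estimates $f(B_1,\dots,\{i\},\dots,B_m)$ for every candidate $i\in B_j$. Each estimate averages $N=\lceil c\ell/\xi^2\rceil$ observations that have $i$ in position $j$, with the other entries independent and uniform on their sets. A *forced sweep* schedules these tuples directly.

A *balanced sweep* runs for $\lceil64nN/v\rceil$ slots. Let $\theta=\min_j|B_j|/(2n)$. With probability $\theta$, a slot draws a test tuple uniformly from $\prod_jB_j$. Otherwise it draws its entries independently from
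$$\frac{\mathrm{Unif}(C_j)-\theta\,\mathrm{Unif}(B_j)}{1-\theta},\qquad j=1,\dots,m.$$
These are probability distributions, because $\theta/|B_j|\le1/(2n)\le1/|C_j|$. The slot is thus balanced. Each candidate's estimate uses its first $N$ tests.

*3) The procedure:* Run Algorithm 1 once for $f$, and once for $1-f$ using complemented observations. Stop at the first split.

> **Algorithm 1** One run of $\mathrm{Probe}(u,\Delta)$
>
> 1. *Seeds.* Put each user in a set $W$ independently with probability $4mk/(un)$. Estimate $f(A)$ from $N$ forced slots for every group $A\in\prod_j(C_j\cap W)$. Greedily pick up to $k$ pairwise disjoint groups, each time taking the highest available estimate. Perform steps 2 and 3 for each of these seeds.
> 2. *Growth.* Let $S_j$ be the singleton containing the $j$-th user of the seed. For $g=0,\dots,G$, put each user outside this seed in a set $V_g$ independently with probability $p_g$. Then, for $j=1,\dots,m$:
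>    - Sweep position $j$ with candidates $C_j\cap V_g$ and the current sets $S_{j'}$ in the other positions. The sweep is forced if $g=0$ and balanced otherwise.
>    - Replace $S_j$ by the $s_g$ candidates with the highest estimates.
> 3. *Split.* For each $j$, use a balanced sweep to estimate
>    $$F_j(i)=f(S_1,\dots,S_{j-1},\{i\},C_{j+1},\dots,C_m),\qquad i\in C_j.$$
>    Sort the estimates. If two consecutive ones differ by more than $2\xi$, split $C_j$ at that gap.

The procedure aborts and returns nothing if $|W|>8mk/u$, if $|V_g|>2p_gn$, if $|C_j\cap V_g|<s_g$, or if a candidate receives fewer than $N$ tests.

*Proof of Lemma 3.*

**Sampling events.** By Chernoff and Bernstein bounds, the following hold w.h.p.

- (a) $|W|\le8mk/u$, and every cluster with at least $un$ users has at least $2mk$ members in $W$.
- (b) The clusters with fewer than $vn$ users have, in total, fewer than $k$ members in $W$. The expected number is at most $k/2$.
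- (c) For every seed, every cluster $U$ and every $g$,
$$\big||U\cap V_g|-p_g|U|\big|\le\eta p_g|U|+b.\tag{5}$$

In (c), the term $b$ absorbs the deviation $O(\ell/\eta)$ and the $m$ excluded users. Summing (5) over clusters and using $p_gvn\ge s$ gives $|V_g|\le2p_gn$ and $|C_j\cap V_g|\ge s_g$.

In a generation $g\ge1$, all sets in a sweep have size at least $s_{g-1}\ge p_gvn/8$. Each candidate is therefore tested in a given slot with probability at least
$$\frac{p_gv/16}{2p_gn}=\frac v{32n}.$$
This bound does not depend on $g$, because fewer references are matched by fewer candidates. In step 3 the probability is at least $v/(8n)$. Hence w.h.p. every candidate receives $N$ tests, and the procedure does not abort.

Given the candidate, any two positions of a test either hold distinct fixed users, or one of them is uniform on at least $s/4$ users and independent of the other. Collisions thus bias an estimate by at most $2m^2/s\le\xi/2$. By Hoeffding's inequality, w.h.p. every estimate is within $\xi$ of its target. We assume all these events below.

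**Number of slots.** There are $\tilde O(1)$ balanced sweeps, each of length $\tilde O(n/(u\Delta^2))$. Step 1 uses $\tilde O(u^{-m}\Delta^{-2})$ forced slots. Since $|V_0|\le2p_0n<4s/v$, generation $0$ uses $\tilde O(u^{-1}\Delta^{-3})$ forced slots. As $m\ge3$, both counts are $\tilde O((u\Delta)^{-m})\le\tilde O(\varepsilon^{-m})$.

**Splits respect clusters.** Whatever the sets $S_j$ are, $F_j$ is constant on each cluster. Two users of one cluster have estimates within $2\xi$ of each other, so a split never separates them.

It remains to prove the second alternative when no split occurs. Fix $A^*\in\prod_jC_j$ with $\alpha(A^*)\ge u$.

**A good seed exists.** Before each greedy pick, fewer than $mk$ users have been used. By (a), a group with the pattern of $A^*$ is still available. So there are $k$ seeds, each of value at least $f(A^*)-2\xi$. They are disjoint, so by (b) one of them contains only users from clusters of size at least $vn$. We follow this seed.

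**Each update loses at most $3\xi$.** The value $f(S_1,\dots,S_m)$ is linear in the vector of cluster proportions of $S_j$, with coefficients in $[0,1]$. We claim that before the update $(g,j)$ there is a set $S'\subseteq C_j\cap V_g$ of size $s_g$ whose cluster proportions are within total variation distance $\xi$ of those of $S_j$.

For $g=0$, the set $S_j$ is one user from a cluster $U$ with $|U|\ge vn$. By (5), $|U\cap V_0|\ge(1-\eta)p_0vn-b\ge s_0$. We take $S'\subseteq U\cap V_0$.

For $g\ge1$, let $n_U=|S_j\cap U|$. Since $S_j\subseteq V_{g-1}$, applying (5) in both generations gives
$$|U\cap V_g|\ \ge\ 2\,\frac{1-\eta}{1+\eta}(n_U-b)-b\ \ge\ 2(1-2\eta)n_U-3b\ \ge\ \frac{s_g}{s_{g-1}}n_U-3b-1.$$
The last step uses $s_g\le2(1-2\eta)s_{g-1}+1$. From each cluster $U\subseteq C_j$, take $\min\{|U\cap V_g|,\lfloor s_gn_U/s_{g-1}\rfloor\}$ users of $U\cap V_g$. Then fill up to size $s_g$ with arbitrary candidates. The total variation distance is at most $L(3b+1)/s_g$, which is at most $\xi$ by (4). This proves the claim.

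Replacing $S_j$ by $S'$ would lose at most $\xi$. The $s_g$ candidates with the highest estimates are at most $2\xi$ worse than $S'$. After all updates, therefore,
$$f(S_1,\dots,S_m)\ge f(A^*)-2\xi-3m(\ell+1)\xi.\tag{6}$$

**Absence of a split bounds the value.** If two consecutive distinct values of $F_j$ differed by more than $4\xi$, the estimates would have a gap larger than $2\xi$. Since $F_j$ takes at most $L$ values, its maximum and minimum differ by at most $4L\xi$. Replacing $C_j$ by $S_j$ one position at a time gives
$$f(S_1,\dots,S_m)-\bar f=\sum_{j=1}^m\Big(\operatorname*{avg}_{S_j}F_j-\operatorname*{avg}_{C_j}F_j\Big)\le4mL\xi.$$
Together with (6), this yields $f(A^*)-\bar f\le12mL\ell\xi=\Delta$. The run for $1-f$ gives the opposite inequality. □

### D. User selection

An *arm* $a=(C_1,\dots,C_m,\phi)$ consists of $m$ cells and a map $\phi\in\Lambda$. Let $\nu_a(C)$ be the number of its positions occupied by the cell $C$. Each arm keeps an estimate $\hat f_a$ and a width $h_a$, initially $0$ and $1$.

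While $h_a>\varepsilon$, the arm works on the following *task*, with $h=h_a/2$.

1. Call $\mathrm{Probe}(u,h+\varepsilon/u)$ for every dyadic $u$ with $h+\varepsilon/u\le1$.
2. Average the observations from $\lceil c\ell/h^2\rceil$ tuples drawn uniformly from $\prod_jC_j$. These slots are balanced.
3. Set $\hat f_a$ to this average, and set $h_a=h$.

Once $h_a\le\varepsilon$, the arm draws uniformly from $\prod_jC_j$ whenever it is given a slot.

> **Algorithm 2** Joint clustering, selection and rate scheduling
>
> Build the library $\Lambda$ and start with the single cell $[n]$. Repeat:
>
> 1. Execute forced slots until the next step of every arm is a balanced slot.
> 2. Find $x\ge0$ that maximizes $\sum_ax_a(\hat f_a+2h_a)$ subject to $\sum_ax_a\nu_a(C)=m|C|/n$ for every cell $C$.
> 3. Draw an arm from $x$ and let it execute its next balanced slot.
>
> Whenever a probe splits a cell, discard all arms and initialize those of the new partition.

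Every fair schedule over $\Lambda$ induces a feasible $x$, and the constraints imply $\sum_ax_a=1$. If the library would exceed $\ell L^m$ maps, or the partition would exceed $L$ cells, the algorithm switches to an arbitrary fixed rule. This happens only if Lemma 2 or Lemma 3 has failed.

### E. Theoretical Result

**Theorem 1.** *Under Assumption 1, for fixed $m\ge2$ and $T\ge n\ge8m$, there is a scheduler that, given $T$ and $L$, runs in time polynomial in $n$, $T$ and $|\Pi|$ and has*
$$R(T)=\tilde O\Big(\sqrt{nT}+d^{\frac1{m+1}}T^{\frac m{m+1}}\Big).$$

*Proof.* First assume (3) and use Algorithm 2.

There are at most $L$ partitions, $\ell L^{2m}$ arms per partition, $\ell$ tasks per arm and $\ell$ probes per task. Each call uses only its own observations and fresh randomness, so interleaving the calls does not change their laws. By a union bound, the library, all probes and all averages succeed except with probability $O(1/T)$. Failures thus contribute $O(1)$ regret. The per-slot bounds below are conditional on a history in which none has occurred.

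**Forced slots.** By Lemmas 2 and 3 and by (2), there are $\tilde O(d\varepsilon^{-m})\le\tilde O(\varepsilon T)$ forced slots.

**Confidence bounds.** For every arm $a=(C_1,\dots,C_m,\phi)$ and every $A\in\prod_jC_j$, we claim that
$$|\mu(A,\phi)-\hat f_a|\le2h_a+\frac{3\varepsilon}{\alpha(A)}.\tag{7}$$
This is trivial initially. After a task with parameter $h$, take the dyadic $u\in(\alpha(A)/2,\alpha(A)]$. Either $h+\varepsilon/u>1$, or the corresponding probe returned nothing. In both cases $|\mu(A,\phi)-\bar f|\le h+2\varepsilon/\alpha(A)$.

In a balanced slot, each mixture component puts weighted mass at most $1/|C_j|$ on any user in position $j$. So position $j$ collides with a given other position with probability at most $2/|C_j|$. Since $|C_j|\ge\alpha(A)n$, the collision probability is at most
$$\frac{m^2}{\min_j|C_j|}\le\frac{m^2}{n\,\alpha(A)}\le\frac{\varepsilon}{\alpha(A)}.\tag{8}$$
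Hoeffding's inequality now gives $|\hat f_a-\bar f|\le h+\varepsilon/\alpha(A)$, and (7) follows.

**Throughput.** Consider a balanced slot $t$, with drawn arm $a(t)$, tuple $A$ and map $\phi$. The constraints on $x$ and the uniform marginals imply that $A$ contains each user $m/n$ times in expectation.

Let $x^*$ be induced by an optimal fair schedule over $\Lambda$. Apply (7) and Lemma 1 to that schedule, and then to the law of $A$:
$$\begin{aligned}\mathrm{OPT}_\Lambda&\le\sum_ax^*_a(\hat f_a+2h_a)+3mL\varepsilon\\&\le\sum_ax_a(\hat f_a+2h_a)+3mL\varepsilon\\&\le\mathbb E\,\mu(A,\phi)+4\,\mathbb E\,h_{a(t)}+6mL\varepsilon.\end{aligned}$$
By (8) and Lemma 1, a collision has probability at most $mL\varepsilon$. With Lemma 2, the expected loss in the slot is at most $4\,\mathbb E\,h_{a(t)}+19mL\varepsilon$.

Since $u(h+\varepsilon/u)^2\ge4\varepsilon h$ and $h>\varepsilon/2$, a task with parameter $h$ takes $\tilde O(n/(\varepsilon h))$ balanced slots. During these slots $h_a=2h$, so the task contributes $\tilde O(n/\varepsilon)$ to $\sum_th_{a(t)}$. There are $\tilde O(1)$ tasks, and arms that have finished all their tasks contribute at most $\varepsilon T$ in total. By (2), the throughput loss is $\tilde O(\varepsilon T)$.

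**Airtime.** Let $Z_i(t)$ be the number of occurrences of user $i$ in the drawn tuple. Summed over balanced slots, the variables $Z_i(t)-m/n$ form a martingale with variance at most $m^2T/n$. These sums contribute at most $m\sqrt{nT}$ to the second term of (1). Each forced slot or collision adds at most $2m$. The total is again $\tilde O(\varepsilon T)$.

**Remaining cases.** If (3) fails, build $\Lambda$ and then run the scheduler of Theorem 2 with $\Lambda$ in place of $\Pi$. That theorem is proved independently below. The regret is $\tilde O(\varepsilon T+\sqrt{n^{m-1}T})$. If $m=2$, then $n^{m-1}\le\varepsilon^2T$. If $\varepsilon n<\kappa$, then $n^{m-1}\le\kappa^{m-1}\varepsilon^{1-m}\le\kappa^{m-1}\varepsilon^2T$. In both cases the regret is $\tilde O(\varepsilon T)$.

All steps consist of sampling, sorting and solving linear programs of polynomial size. □

## IV. User Selection for Long Horizons

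For very large $T$, even clusters of one user matter, and forced exploration becomes too expensive. We then learn groups individually and use random tolls to limit how long each one is explored.

**Theorem 2.** *Under the conditions of Theorem 1, there is a scheduler, running in time polynomial in $n$, $T$ and $|\Pi|$, with*
$$R(T)=O\big(\ell^2\sqrt{L\,n^{m-1}|\Pi|\,T}\big).$$
*The same bound holds if it is stopped before slot $T$.*

Give each group an independent exponential variable $E_A$ of mean $1$.

**Lemma 4.** *There is an optimal fair schedule $\pi^\circ$, depending on $(E_A)$, with $\mathbb E\sum_A\pi^\circ_AE_A\le2m^2L/n$.*

*Proof.* Give each group its best map, so that a schedule is a vector indexed by groups. By averaging, there is an optimal schedule $\pi^*$ that is invariant under permutations of users within clusters. By complementary slackness, every fair schedule supported within the support of $\pi^*$ is optimal. Let $H$ be the user–group incidence matrix on this support, and let
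$$Z=\min\Big\{\sum_AE_A\pi_A:\ H\pi=H\pi^*,\ \pi\ge0\Big\}.$$

Following [16], we first show that
$$\mathbb EZ\le\max_B\sum_{A\in B}\pi^*_A,\tag{9}$$
where $B$ ranges over linearly independent sets of columns of $H$.

Delete redundant rows. Both sides of (9) are continuous in the positive vector $\pi^*$, so to prove it we may perturb $\pi^*$ until all basic solutions are nondegenerate. Almost surely there is then a unique optimal basis $B$. Its dual vector $y$ is determined by $y^\top H_A=E_A$ for $A\in B$. A feasible basis is optimal exactly when $E_A\ge y^\top H_A$ for all $A\notin B$. By memorylessness, given $B$ and $(E_A)_{A\in B}$, every other $E_A$ has mean at least $y^\top H_A+1$. Hence
$$\sum_A\pi^*_A=\mathbb E\sum_AE_A\pi^*_A\ge\mathbb E[y^\top H\pi^*]+\mathbb E\sum_{A\notin B}\pi^*_A.$$
Since $y^\top H\pi^*=Z$, this gives (9).

An independent set of columns has a nonzero maximal minor. We can therefore assign to each $A\in B$ a distinct user belonging to $A$. For $i\ne j$, let $w_{ij}$ be the probability that $\pi^*$ serves both users, and put $w_{ii}=0$. Then $\sum_{A\in B}\pi^*_A\le\sum_i\max_jw_{ij}$.

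Let $J$ contain two users from each cluster, or one if the cluster is a singleton. By invariance, $\max_jw_{ij}\le\sum_{j\in J}w_{ij}$. Finally, $\sum_iw_{ij}=(m-1)m/n$ and $|J|\le2L$. □

*Proof of Theorem 2.* We may assume $|\Pi|\le T$. Put
$$\beta=\sqrt{\frac{n^{m+1}|\Pi|}{LT}},\qquad\tau_A=\beta E_A,\qquad\lambda=c\ell.$$
The index $I(A,\phi)$ is $1$ before the first use of $(A,\phi)$. After $k$ uses it is the empirical mean plus $\sqrt{\lambda/k}$, capped at $1$. In each slot, draw from a fair schedule $\pi_t$ that maximizes $\mathbb E_{\pi_t}[I(A,\phi)-\tau_A]$. The martingale bound used above makes the airtime term $O(\sqrt{nT})$.

W.h.p., $\mu\le I\le\mu+2\sqrt{\lambda/k}$ throughout. Whenever this holds, comparison with $\pi^\circ$ gives
$$\mathrm{OPT}-\mathbb E_{\pi_t}\mu\le\mathbb E_{\pi^\circ}\tau+\mathbb E_{\pi_t}[I-\mu-\tau].$$
By Lemma 4, the first term sums to $O(\beta LT/n)$ in expectation. The uses of a fixed pair $(A,\phi)$ contribute to the second term at most $T$, and also at most
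$$(1-\tau_A)_++\sum_{k\ge1}\big(2\sqrt{\lambda/k}-\tau_A\big)_+\le\frac{5\lambda}{\tau_A}.$$
For $z>0$ we have $\mathbb E\min\{T,z/E_A\}\le z(2+\ln_+(T/z))$. So each pair contributes $O(\ell^2/\beta)$ in expectation. The throughput loss is $O(\beta LT/n+\ell^2n^m|\Pi|/\beta)$, which is the stated bound. □

## V. Lower Bounds

Define
$$\Phi=\sqrt{nT}+\min\Big\{T,\ M^{\frac1{m+1}}T^{\frac m{m+1}},\ \sqrt{n^{m-1}MT}\Big\}.$$

**Theorem 3.** *Let $m\ge2$, $M\ge1$ and $T\ge n\ge8m$. For every scheduler there is an instance satisfying Assumption 1, with at most three clusters, on which $R(T)=\Omega(\Phi)$.*

We prove the two terms separately. All instances have a constant channel-state and Bernoulli rewards. We use the chain rule for relative entropy and Pinsker's inequality [18], together with
$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\tfrac{16}3(p-q)^2\qquad\text{for }q\in[\tfrac14,\tfrac34].$$
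Write $D=\sum_i|N_i-mT/n|$.

### A. The cost of classifying users

Let $r=\lfloor mT/n\rfloor$ and $\Delta=1/(4\sqrt r)$. Give $m$ fixed users the sign $+$ and another $m$ the sign $-$. Give the remaining users independent uniform signs. At every rate, a group has mean $\frac12+\Delta$ if its signs agree, and mean $\frac12$ if they are mixed. Serving each sign class internally is fair, so $\mathrm{OPT}=\frac12+\Delta$.

For a user $i$ with a random sign, let $Y_i$ be the number of mixed groups among the first $r$ slots that serve $i$, plus $(r-N_i)_+$. Then $0\le Y_i\le r$.

Consider two sign vectors that differ only at $i$. Any group containing $i$ is mixed under at least one of them. On every history, the two values of $Y_i$ therefore sum to at least $r$. Both values are determined by the history stopped at the $r$-th service of $i$, or at $T$ if that comes first. The two laws of this stopped history have relative entropy at most $\frac{16}3\Delta^2r=\frac13$, and hence total variation distance below $\frac12$. The two expectations of $Y_i$ thus sum to at least $r/2$. Averaging over signs gives $\mathbb EY_i\ge r/4$.

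The sum $\sum_iY_i$ is at most $D$ plus $m$ times the number of mixed slots. The average regret is therefore at least
$$\frac\Delta m\,(n-2m)\,\frac r4=\Omega(\sqrt{nT}).$$

### B. The cost of discovering a rare cluster

Let $P$ be a fixed set of $\lfloor n/2\rfloor$ users. Choose an integer $k\in[m,n/4]$, and put
$$u=\frac kn,\qquad\Delta=\frac14\min\Big\{1,\sqrt{\frac M{(3u)^muT}}\Big\}.$$

In the *null instance*, groups inside $P$ have mean $\frac12-\Delta$ and all other groups have mean $\frac12$, at every rate. An *alternative* is given by a set $Q\subseteq P$ of size $k$ and one rate vector. It raises the mean of groups inside $Q$, at that rate, to $\frac12+\Delta$. Its clusters are $Q$, $P\setminus Q$ and $P^c$.

For any $P'\subseteq P$ with $|P'|\ge m$, the users of $P'\cup P^c$ can share airtime equally without using any group inside $P$. To do so, choose the number of members from $P'$ by randomly rounding $m|P'|/|P'\cup P^c|$, and choose the members uniformly. This number is at most $\lceil m/2\rceil<m$.

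Taking $P'=P$ shows that $\mathrm{OPT}=\frac12$ in the null instance. Taking $P'=P\setminus Q$, and serving $Q$ internally with probability $u$, shows that $\mathrm{OPT}\ge\frac12+u\Delta$ in every alternative.

Fix an alternative, and let $N^*$ count the slots that use a group inside $Q$ at the special rate. Since $N^*\le uT+D/m$, its regret satisfies
$$R(T)\ge\mathbb E\big[\Delta(uT-N^*)+D\big]\ge\Delta\,\mathbb E(uT-N^*)_+\ge\frac{\Delta uT}2\,\mathbb P\Big(N^*\le\frac{uT}2\Big).\tag{10}$$

Suppose the regret in the null instance is at most $\Delta uT/16$. The scheduler then uses groups inside $P$ at most $uT/16$ times in null expectation. For a uniformly random alternative, a given group and rate are special with probability $\rho\le\min\{1,(3u)^m/M\}$. So some alternative has $\mathbb E_0N^*\le\rho uT/16$, where the subscript denotes the null instance.

For this alternative, Markov's inequality gives $\mathbb P_0(N^*>uT/2)\le\frac18$. The relative entropy from the null law to the alternative law is at most
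$$\frac{64}3\Delta^2\cdot\frac{\rho uT}{16}\le\frac1{12},$$
so their total variation distance is at most $\frac14$. By (10), the regret in this alternative is at least $\Delta uT/4$.

In either case, some instance has regret at least
$$\frac{\Delta uT}{16}=\Omega\Big(\min\Big\{uT,\ \sqrt{MT/u^{m-1}}\Big\}\Big).$$
Let $u_0=(M/T)^{1/(m+1)}$, the value at which the two expressions in the minimum agree.

- If $u_0\ge\frac14$, take $k=\lfloor n/4\rfloor$ to obtain $\Omega(T)$.
- If $m/n\le u_0<\frac14$, take $k=\lfloor u_0n\rfloor$ to obtain $\Omega(M^{1/(m+1)}T^{m/(m+1)})$.
- If $u_0<m/n$, take $k=m$ to obtain $\Omega(\sqrt{n^{m-1}MT})$.

This completes the proof of Theorem 3. □

### C. Summary of results

**Corollary 1.** *Fix $m\ge2$, let $T\ge n\ge8m$ and $3\le L\le n$, and let $\Pi$ consist of the $M$ constant maps. The minimax regret over instances satisfying Assumption 1 lies between $\Omega(\Phi)$ and $\tilde O(\Phi)$.*

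*Proof.* Combine Theorem 3 with the best of Theorem 1, Theorem 2 and the trivial bound. □

For bounded $M$ and $L$, the regimes are as follows, up to polylogarithmic factors.

| Horizon | Minimax regret | Dominant cost |
|---|---|---|
| $n\le T\le n^{(m+1)/(m-1)}$ | $\sqrt{nT}$ | classifying the users |
| $n^{(m+1)/(m-1)}\le T\le n^{m+1}$ | $T^{m/(m+1)}$ | finding a rare cluster |
| $T\ge n^{m+1}$ | $\sqrt{n^{m-1}T}$ | finding one special group |

For $m=2$ the middle range collapses and the outer rates coincide. For a general class $\Pi$ and $M\le T\le n^{m+1}M$, Theorem 1 remains optimal up to a further factor $(\log(2|\Pi|))^{1/(m+1)}$.

The savings depend on fairness. An instance in which one $m$-set of users is better at one rate has only two clusters. These instances form the standard lower-bound family for a bandit with $\binom nmM$ arms [18]. Against the best unconstrained group, every scheduler therefore has worst-case regret $\Omega(\min\{T,\sqrt{n^mMT}\})$.

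## VI. Conclusion

We determined the minimax regret of jointly learning clusters, groups and rate vectors under equal airtime, for fixed group size and up to factors polynomial in $L$ and $\log(nT)$. Classifying the users costs $\tilde O(\sqrt{nT})$ for every fixed group size, even without separation. The remaining cost comes from searching for rare clusters and their rates, and it admits a bound in which $n$ appears only through logarithms.

We have not optimized the dependence on $L$ or the logarithmic factors, which grow quickly with $m$. The sharp dependence on $L$, unequal traffic, and group selection based on current channel-states remain open.

## References

[1] I. Tariq, K. Patel, T. Novlan, S. Akoum, M. Majmundar, G. de Veciana, and S. Shakkottai, "Bandit learning-based online user clustering and selection for cellular networks," in *Proc. WiOpt*, 2022.

[2] I. Tariq, R. Sen, T. Novlan, S. Akoum, M. Majmundar, G. de Veciana, and S. Shakkottai, "Auto-tuning for cellular scheduling through bandit-learning and low-dimensional clustering," *IEEE/ACM Trans. Netw.*, vol. 29, no. 5, 2021.

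[3] X. Liu, E. K. P. Chong, and N. B. Shroff, "Opportunistic transmission scheduling with resource-sharing constraints in wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 19, no. 10, 2001.

[4] S. Agrawal and N. R. Devanur, "Bandits with concave rewards and convex knapsacks," in *Proc. ACM EC*, 2014.

[5] S. Pal, A. S. Suggala, K. Shanmugam, and P. Jain, "Optimal algorithms for latent bandits with cluster structure," arXiv:2301.07040, 2023.

[6] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári, "Context-lumpable stochastic bandits," in *Proc. NeurIPS*, 2023.

[7] C. Lu and Z. Zhang, "Optimal online regret for context-lumpable bandits," arXiv:2610.18258, 2026.

[8] F. Sentenac, J. Yi, C. Calauzènes, V. Perchet, and M. Vojnović, "Pure exploration and regret minimization in matching bandits," in *Proc. ICML*, 2021.

[9] Z. Tang, W. Chen, and K. Xu, "Match made with matrix completion: Efficient learning under matching interference," arXiv:2601.06982, 2026.

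[10] R. Johari, V. Kamble, and Y. Kanoria, "Matching while learning," arXiv:1603.04549, 2016.

[11] R. Johari, V. Kamble, A. K. Krishnaswamy, and H. Li, "Exploration vs. exploitation in team formation," arXiv:1809.06937, 2018.

[12] M. Eichhorn, S. Banerjee, and D. Kempe, "Online team formation under different synergies," arXiv:2210.05795, 2022.

[13] C. Giraud, Y. Issartel, L. Lehéricy, and M. Lerasle, "Pair-matching: Links prediction with adaptive queries," arXiv:1905.07342, 2019.

[14] M. Z. Rácz and B. Schiffer, "Finding a planted clique by adaptive probing," *ALEA Lat. Am. J. Probab. Math. Stat.*, vol. 17, 2020.

[15] A. A. Shabalin, V. J. Weigman, C. M. Perou, and A. B. Nobel, "Finding large average submatrices in high dimensional data," *Ann. Appl. Stat.*, vol. 3, no. 3, 2009.

[16] M. E. Dyer, A. M. Frieze, and C. J. H. McDiarmid, "On linear programs with random costs," *Math. Program.*, vol. 35, 1986.

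[17] T. Lattimore, "The Pareto regret frontier for bandits," in *Proc. NeurIPS*, 2015.

[18] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
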